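# Capacity Limits of One Gradient Step in Anisotropic Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear associative memory with isotropic Gaussian embeddings and frequencies $p_i\propto i^{-\alpha}$, one step of Muon and one step of Newton's method both store about $d^{1+1/(2\alpha)}$ items. Newton's method keeps this capacity for all embedding covariances. We study how much of that invariance can be obtained from the gradient alone. Muon has little of it. For input eigenvalues decaying as $l^{-\kappa}$, its capacity exponent starts to fall at $\kappa=1/2$, and its capacity is bounded for $\kappa>1$. In contrast, the pseudoinverse of a block of columns of the gradient attains Newton's exponent for every input covariance and every output covariance of condition number $\exp(d^{o(1)})$. A restriction of this kind is necessary. When both condition numbers may reach $\exp(\widetilde O(d^{3/2}))$, no function of the gradient can be guaranteed to recover even the most frequent item.

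## 1 Introduction

Matrix optimizers such as Muon [1] precondition a gradient using only the gradient itself. A basic question is how far this can substitute for curvature information. Kim, Nichani, Wu, Bietti and Lee [2] gave an answer for linear associative memory, a model of factual recall [3, 4] in which a matrix $W\in\mathbb R^{d\times d}$ must map embeddings $v_i$ to unembeddings $u_i$. With isotropic Gaussian vectors and frequencies $p_i\propto i^{-\alpha}$, one Muon step recovers the top $d^{1+1/(2\alpha)}$ items up to logarithms, as does one Newton step.

The same authors point out a limitation. Newton's logits are unchanged by invertible linear maps of the $u_i$ or the $v_i$, while Muon's are not. In their simulations, Muon falls behind as the input covariance becomes anisotropic [2, Section 4.2 and Figure 6]. They leave the anisotropic theory open.

The failure could be a defect of the polar map, or the gradient might lack the necessary information. We show that the first explanation holds over a very wide range of covariances, and that the second takes over at extreme condition numbers.

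**Theorem 1.1 (Informal version of Theorems 4.1, 5.1).** *Suppose that a specified one of the two covariances has condition number at most $K$, where $1\le\log K\le\sqrt d/\operatorname{polylog}(d)$, and that the other is arbitrary. Then an explicit function of the gradient recovers the top $\widetilde\Omega\big(d\,(d/\log^2K)^{1/(2\alpha)}\big)$ items. If both condition numbers may be as large as $\exp(d^{3/2}\log^4d)$, then every function of the gradient fails to recover the top item for some pair of covariances.*

We also locate the point where Muon breaks down in the model simulated in [2].

**Theorem 1.2 (Informal version of Theorems 4.3, 4.4).** *Let the outputs be isotropic and let the input covariance have eigenvalues proportional to $l^{-\kappa}$. Muon keeps the isotropic guarantee for $\kappa\le1/2$. Its capacity is $\widetilde\Theta(d^{1+(1-\kappa)/\alpha})$ for $1/2<\kappa<1$, and is bounded in probability for $\kappa>1$. In the last two regimes, no nondecreasing spectral map does better.*

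These results have three implications.

1. **Matching Newton does not require isotropy.** For polynomial condition numbers, one QR factorization of the gradient gives Newton's recovery and loss guarantees up to logarithms. No covariance is estimated.
2. **Flattening the spectrum is not enough.** For $\kappa>1/2$, a spectral update can match Newton only by giving the top singular direction a vanishing weight relative to other directions.
3. **Full invariance cannot be extracted from one gradient.** Newton's exponent is attainable when $\log K=d^{o(1)}$, and the worst-case accuracy tends to zero when $\log K\ge d^{3/2}\log^4d$.

Section 3 defines the model. Section 4 presents the new update and compares it with Muon, and Section 5 gives the impossibility theorem. Complete proofs are in the appendices.

## 2 Related Work

**Associative memory with anisotropic embeddings.** The closest result is due to Kim, Ozkara and Park [5]. They take isotropic inputs of dimension $n$ and outputs with *diagonal* covariance of order $l^{-2\beta}$, where $1/2<\beta<1$. Their output dimension is at least $n^{1/(1-\beta)}$, which exceeds the number of facts. In this regime, row normalization followed by Muon has accuracy tending to one, while Muon and gradient descent have accuracy tending to zero. Our construction handles square memories with more stored items than dimensions, unknown eigenbases, and anisotropy on both sides. Theorem 5.1 applies to all functions of the gradient, including their update.

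**Anisotropy in other models.** Du and Su [6] precondition Muon with the input second moment. For softmax regression with known input covariance, they prove a separation from Muon. Paquette et al. [7] derive a phase diagram for Muon on power-law least squares. Inverted spectra [8] and a reduced relative weight on the leading direction [9] have been explored in training experiments. Theorem 4.4 gives a setting where the latter is necessary.

**Pseudoinverses and invariance.** The classical pseudoinverse memory [10] inverts the matrix of stored keys, which a gradient does not reveal. Our analysis uses the leave-out approach and the conditional Gaussian representation of [2], together with a range-finder bound from [11]. The hard prior follows the Hunt–Stein principle of almost invariant measures on an amenable group [12], here the triangular group. The obstruction it exposes is related to a theorem of Pillai and Meng [13], by which convex combinations of certain dependent Cauchy variables remain Cauchy.

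## 3 Setting: Anisotropic Associative Memory

**Model.** Fix $\alpha>1$ and let $p_i\propto i^{-\alpha}$ on $[N]$, where $d^{2\alpha+2}\le N\le\operatorname{poly}(d)$ as in [2]. The vectors $u_i\sim\mathcal N(0,\Xi_u)$ and $v_i\sim\mathcal N(0,\Xi_v)$ in $\mathbb R^d$ are independent, with positive definite covariances. The logits and the loss are
$$\gamma_{ij}=u_j^\top Wv_i,\qquad L(W)=\sum_ip_i\log\sum_je^{\gamma_{ij}-\gamma_{ii}}.$$
Item $i$ is *recovered* if $\gamma_{ii}>\gamma_{ij}$ for all $j\ne i$. The *capacity* of $W$ is the largest $n$ such that items $1,\dots,n$ are all recovered.

Let $q$ be the empirical frequencies of a minibatch of size $B$, with $q=p$ when $B=\infty$. The negative gradient at $W=0$ is
$$G_0=\sum_iq_i(u_i-\bar u)v_i^\top,\qquad\bar u=\frac1N\sum_iu_i.$$
A *gradient-only update* is $W=h(G_0)$ for a measurable, possibly randomized, map $h$. Stabilized Muon applies $h_\lambda(z)=z/\sqrt{z^2+\lambda^2}$ to the singular values.

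**The pseudoinverse update.** If $X\in\mathbb R^{d\times k}$ consists of the first $k$ columns of $G$, define
$$\operatorname{pinv}_k(G)=\big[\,X(X^\top X)^{-1}\ \ \ 0\,\big]\in\mathbb R^{d\times d},$$
with value zero if $X$ is rank deficient. For invertible $G$ with QR factorization $G=QR$, this equals $Q\operatorname{diag}(I_k,0)R^{-\top}$.

**Conventions.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) means probability $1-o(1)$. A bound holds "with overwhelming probability" (w.o.p.) if its constants can be chosen to make the failure probability smaller than any prescribed power of $1/d$. The notation $O_P(1)$ means bounded in probability. Constants may depend on $\alpha$, $\kappa$ and the polynomial bounding $N$, but not otherwise on the covariances.

## 4 One Step of the Pseudoinverse Update

### 4.1 One-step recovery

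Let $\Lambda\ge1$ be any upper bound on $\log(2\operatorname{cond}\Xi_u)$, and put
$$\ell=\Lambda\log^3d,\qquad n_B=(B/\log^2d)^{1/\alpha}.$$

**Theorem 4.1 (one-step recovery of the pseudoinverse).** *Let $\Xi_v$ be arbitrary. Set $n=\lfloor\min\{d/4,n_B\}\rfloor$ and assume $n\ge C\ell^2$ for a sufficiently large constant $C$. Draw $k$ uniformly from $\{n+1,\dots,2n\}$. Then w.h.p. $\operatorname{pinv}_k(G_0)$ recovers every item*
$$i\le\min\big\{c\,d^{1+\frac1{2\alpha}}\ell^{-\frac1\alpha},\ n_B\big\}.$$
*If instead $\Lambda\ge\log(2\operatorname{cond}\Xi_v)$ and $\Xi_u$ is arbitrary, the same holds for $\operatorname{pinv}_k(G_0^\top)^\top$.*

The choice $\Lambda=\log^2d$ covers all polynomial condition numbers. The bound then agrees, up to logarithms, with the Newton guarantee of [2, Theorem 4.4]. If $\Xi_u$ is a multiple of the identity, the proof works for every $k$ in the stated range, so no randomization is needed.

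A single block gives frequent items much smaller margins than items of rank about $k$. Summing over block sizes balances the margins and controls the loss.

**Corollary 4.2.** *Let $B=\infty$, $\Lambda\le\operatorname{polylog}(d)$, and let $\Xi_v$ be arbitrary. Let $n$ range over the powers of two in $[\ell^2\log^4d,\,d/4]$, and let $n_0$ be the smallest. Draw $k_n$ uniformly from $\{n+1,\dots,2n\}$ and set*
$$W=n_0^\alpha(\log d)^2\sum_nn^{\frac12-\alpha}\operatorname{pinv}_{k_n}(G_0).$$
*Then $L(W)=\widetilde O\big(d^{\frac12+\frac1{2\alpha}-\alpha}\big)$ w.h.p.*

This is the loss bound proved in [2] for Newton's method. The update has the form $QDR^{-\top}$ with $D$ diagonal.

### 4.2 One-step recovery of spectral optimizers

In this subsection $B=\infty$, $\Xi_u=I/d$, and $\Xi_v$ has trace one and eigenvalues $\xi_l\propto l^{-\kappa}$.

**Theorem 4.3 (one-step recovery of Muon).** *Let $0\le\kappa<1$ and $\lambda=d^{-\alpha}\log d$. Then w.h.p. $h_\lambda(G_0)$ recovers every item*
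$$i\le c\,d\,\big(\|\Xi_v\|_F\log^3d\big)^{-1/\alpha}=\widetilde\Theta\big(d^{1+\min\{1/2,\,1-\kappa\}/\alpha}\big).$$

For the converse, write an SVD $G_0=\sum_ls_la_lb_l^\top$ with $s_1$ largest. Call a gradient-only update *top-preserving* if $W=\sum_lh_la_lb_l^\top$ with $|h_1|\ge c_0\max_l|h_l|$ for a constant $c_0>0$. The coefficients may depend on all of $G_0$. This class contains gradient descent, exact and stabilized Muon, and every nonnegative nondecreasing spectral map.

**Theorem 4.4 (limit of top-preserving updates).** *Let $n=n(d)\le N/2$ and suppose that either*

1. *$1/2<\kappa<1$ and $n/d^{1+(1-\kappa)/\alpha}\to\infty$, or*
2. *$\kappa>1$ and $n\to\infty$.*

*Then any top-preserving update fails, w.h.p., on at least a third of the items $n<i\le2n$.*

Muon's capacity exponent therefore jumps from $1$ to $0$ as $\kappa$ crosses $1$. The pseudoinverse update achieves $1+1/(2\alpha)$ for every $\kappa$.

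### 4.3 Proof sketch of Theorem 4.1

The logits of $\operatorname{pinv}_k$ are exactly invariant under a change of basis of the first $k$ input coordinates. This removes $\Xi_v$. For a pair $i\ne j$, it also lets us choose a basis in which the two items affect only the first two columns, and the other $k-2$ columns are independent $\mathcal N(0,\Xi_u)$ vectors.

Each logit is a regression coefficient, so it depends only on four Gaussian vectors projected away from those $k-2$ columns. These four vectors are nearly orthogonal whenever their projected covariance has large effective rank. That can fail when $k$ lies near a steep drop in the spectrum of $\Xi_u$. The total drop on a logarithmic scale is at most $\Lambda$, so a random $k$ avoids such places.

## 5 Limits of Gradient-Only Updates

Let $\operatorname{rk}_i=\#\{j:\gamma_{ij}\ge\gamma_{ii}\}$ be the rank of the correct answer. Recovery means $\operatorname{rk}_i=1$.

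**Theorem 5.1 (no gradient-only update works for all covariances).** *Let $B=\infty$. There is a distribution on pairs $(\Xi_u,\Xi_v)$, both of condition number at most $\exp(d^{3/2}\log^4d)$, such that for every gradient-only update and every fixed $i$,*
$$\Pr(\operatorname{rk}_i\le N/\log d)\to0.$$
*Consequently, the total frequency of the recovered items tends to zero in probability, and $L(W)\ge(1-o(1))L(0)$ w.h.p.*

The update may know the distribution and have unlimited computing power. By averaging, each update also fails on some deterministic sequence of covariances. On the same instances, one Newton step recovers $\widetilde\Omega(d^{1+1/(2\alpha)})$ items by invariance. The hard covariances are not normalized to have trace one.

The proof has two parts. First, we choose covariance factors whose law is almost invariant under triangular changes of basis. In whitened coordinates, this forces $Wv_i$ to be a combination of the vectors $G_k^{-\top}v_{i,1:k}$, where $G_k$ is a leading *square* block of the gradient. The coefficients are almost independent of the whitened data.

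Second, these vectors have Cauchy-type tails, and we show that no signed combination removes them. The update cannot tell which blocks are nearly singular, because the unknown covariances mask the pivots.

## 6 Conclusion

The agreement between Muon and Newton's method found in [2] is lost under moderate anisotropy. The gradient still contains enough information to match Newton far beyond that point, but not for all covariances.

Our results concern one step from zero in exact arithmetic. They leave open the boundary case $\kappa=1$ for Muon. They also leave open the optimal capacity when $\log K=d^\theta$ with $0<\theta\le3/2$, where Theorem 4.1 gives the exponent $1+(1-2\theta)/(2\alpha)$ for $\theta<1/2$.

## References

[1] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[2] J. Kim, E. Nichani, D. Wu, A. Bietti, J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554.

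[3] V. Cabannes, E. Dohmatob, A. Bietti. Scaling laws for associative memories. ICLR, 2024.

[4] E. Nichani, J. D. Lee, A. Bietti. Understanding factual recall in transformers via associative memories. ICLR, 2025.

[5] S. Kim, K. Ozkara, Y. Park. Optimizing large language models with chained LMOs. arXiv:2610.10975.

[6] Z. Du, W. Su. The Newton–Muon optimizer. arXiv:2604.01472.

[7] E. Paquette et al. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.

[8] Z. Shumaylov et al. Muon is not that special: Random or inverted spectra work just as well. arXiv:2605.11181.

[9] X. Wu, W. Yu, C. Zhang, P. Woodland. Spectral allocation: Why Muon outperforms Adam, and how to improve Muon. arXiv:2608.25990.

[10] T. Kohonen, M. Ruohonen. Representation of associated data by matrix operators. IEEE Trans. Computers, 1973.

[11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review 53, 2011.

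[12] J. Bondar, P. Milnes. Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups. Z. Wahrsch. Verw. Gebiete 57, 1981.

[13] N. Pillai, X.-L. Meng. An unexpected encounter with Cauchy and Lévy. Ann. Statist. 44, 2016.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Theorem 4.1

We use two standard facts throughout [14]. The singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. For a fixed matrix $A$ and independent standard Gaussian vectors $z,z'$, the Hanson–Wright inequality gives, w.o.p.,
$$|z^\top Az-\operatorname{tr}A|+|z^\top Az'|\lesssim\|A\|_F\log d.\tag{1}$$

### A.1 Separating one or two items

In this subsection $v_l\sim\mathcal N(0,I_k)$, so $G_0$ is $d\times k$, and the weights $q$ are fixed. Let $V$ denote all the $v_l$. Fix $\mathcal I\subset[N]$ with $|\mathcal I|\le2$, and define
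$$\bar v=\sum_lq_lv_l,\qquad\tilde v_l=q_lv_l-\bar v/N,$$
$$M=\sum_{l\notin\mathcal I}\tilde v_l\tilde v_l^\top,\qquad\bar M=\sum_{l\notin\mathcal I}q_l^2v_lv_l^\top,\qquad G'=\sum_{l\in\mathcal I}q_lu_lv_l^\top+\sum_{l\notin\mathcal I}u_l\tilde v_l^\top.$$
For any invertible $S=S(V)$ with $SS^\top=M$, the last sum equals $YS^\top$. Here $Y$ has i.i.d. $\mathcal N(0,\Xi_u)$ columns and is independent of $V$ and $u_{\mathcal I}=(u_l)_{l\in\mathcal I}$.

**Lemma A.1.** *Suppose $\log^2d\le k\le d$ and $q_l\gtrsim k^{-\alpha}$ for $l\le4k$. With probability $1-O(e^{-ck})$,*
$$\bar M\succeq ck^{1-2\alpha}I,\qquad(1-C/d)\bar M\preceq M\preceq(1+C/d)\bar M.\tag{2}$$
*Moreover, for every measurable set $\mathcal E$,*
$$\Pr\big((V,u_{\mathcal I},G_0)\in\mathcal E\big)\le2\Pr\big((V,u_{\mathcal I},G')\in\mathcal E\big)^{1/2}+O(e^{-ck}).$$

*Proof.* The first bound follows by keeping only the indices $l\le4k$. Since $|\bar v|\le2\sqrt k$ with the stated probability, every unit vector $x$ satisfies
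$$\big|\sqrt{x^\top Mx}-\sqrt{x^\top\bar Mx}\big|\le2\sqrt{k/N}\le2k^{1/2-\alpha}/d.$$
This proves (2).

Next, $G_0=G'-N^{-1}\sum_{l\in\mathcal I}u_l\bar v^\top$. Given $(V,u_{\mathcal I})$, this is a translate of the Gaussian matrix $G'$. In whitened coordinates the shift has norm
$$\frac1N\Big|\Xi_u^{-1/2}\sum_{l\in\mathcal I}u_l\Big|\,|M^{-1/2}\bar v|\lesssim\frac{\sqrt d\,k^\alpha}N=o(1),$$
outside an event of probability $O(e^{-ck})$. For a shift of norm at most one, the likelihood ratio has second moment at most $e$. The Cauchy–Schwarz inequality completes the proof. ∎

We also need a bound in the other direction, valid for every $k\ge1$. For $i\in\mathcal I$, let $w$ be the projection of $v_i$ away from $\{v_l:l\le k/2,\ l\notin\mathcal I\}$. Since $\langle w,v_i\rangle=|w|^2$, Cauchy–Schwarz gives
$$\frac1{v_i^\top\bar M^{-1}v_i}\le\frac{w^\top\bar Mw}{|w|^4}=\frac1{|w|^2}\sum_{l>k/2,\ l\notin\mathcal I}q_l^2g_l^2.\tag{3}$$
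The variables $g_l=\langle v_l,w\rangle/|w|$ are i.i.d. standard normal. They are independent of $|w|^2$, which is chi-squared with at least $k/2$ degrees of freedom.

### A.2 Effective rank after projection

Let $C\ell^2\le n\le d/4$, and set
$$\epsilon=\ell/\sqrt n,\qquad m=\lceil n/(\Lambda\log^2d)\rceil\ge\log^4d.$$
In this subsection $\xi_1\ge\dots\ge\xi_d$ are the eigenvalues of $\Xi_u$, and $\sigma_r=\sum_{l>r}\xi_l$. Call $k\in\{n+1,\dots,2n\}$ *good* if $\sigma_{r-2m}\le2\sigma_r$ for $r=k-2$.

**Lemma A.2.** *All but an $O(\log^{-2}d)$ fraction of these $k$ are good. For good $k$, let $P$ project onto the orthogonal complement of $k-2$ independent $\mathcal N(0,\Xi_u)$ vectors. Then $A=\Xi_u^{1/2}P\Xi_u^{1/2}$ satisfies $\|A\|_F\log d\lesssim\epsilon\operatorname{tr}A$ w.o.p.*

*Proof.* Telescoping gives
$$\sum_{r=n-1}^{2n-2}\log\frac{\sigma_{r-2m}}{\sigma_r}\le2m\log\frac{\sigma_0}{\sigma_{2n}}\le2m\Lambda.$$
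Each bad $k$ contributes at least $\log2$, which proves the first claim.

For the second, we use the range-finder bound [11, Corollary 10.9], applied to $\Xi_u^{1/2}$ with $r$ samples and oversampling $m$. For $4\le m\le r-2$, it states that with probability at least $1-6e^{-m}$,
$$\|A\|=\|P\Xi_u^{1/2}\|^2\le C\Big(\frac rm\,\xi_{r-m+1}+\frac r{m^2}\,\sigma_{r-m}\Big).$$
For good $k$ we have $m\xi_{r-m+1}\le\sigma_{r-2m}\le2\sigma_r$, so $\|A\|\lesssim n\sigma_r/m^2$. Also $\operatorname{tr}A\ge\sigma_r$, because $P$ has rank $d-r$. Therefore
$$\frac{\|A\|_F^2}{(\operatorname{tr}A)^2}\le\frac{\|A\|}{\operatorname{tr}A}\lesssim\frac n{m^2}\le\frac{\epsilon^2}{\log^2d}.\qquad\blacksquare$$

### A.3 Signal and interaction logits

Suppose also that $n\le n_B$. Chernoff bounds give, w.o.p.,
$$q_l\asymp p_l\ \ (l\le8n_B),\qquad\max_{l>n/2}q_l\lesssim n^{-\alpha},\qquad\sum_{l>n/2}q_l\lesssim n^{1-\alpha}.\tag{4}$$
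We condition on such a $q$ and write $t_i=n^\alpha q_i$.

**Proposition A.3.** *For good $k$, the logits of $\operatorname{pinv}_k(G_0)$ satisfy, w.o.p. and for all $i\ne j$,*
$$\gamma_{ii}\ge\frac{n^\alpha}{1+t_i}\big(c\min\{t_i,1\}-C\epsilon\big),\qquad|\gamma_{ij}|\le\frac{Cn^\alpha\epsilon}{(1+t_i)(1+t_j)}.$$

*Proof.* Only the first $k$ coordinates of the $v_l$ matter. Applying an invertible $T$ to them replaces $X$ by $XT^\top$ and leaves $X(X^\top X)^{-1}v_i$ unchanged. We may thus assume $v_l\sim\mathcal N(0,I_k)$. By a union bound and Lemma A.1, it suffices to fix $\mathcal I=\{i,j\}$ and work with $G'$.

*Choice of basis.* We claim that w.o.p.
$$v_i^\top M^{-1}v_i\asymp v_j^\top M^{-1}v_j\asymp n^{2\alpha},\qquad|v_i^\top M^{-1}v_j|\lesssim n^{2\alpha-1/2}\log d.\tag{5}$$
By (2) it is enough to prove this for $\bar M$, which is independent of $v_i,v_j$. The upper bounds follow from (1) and $\|\bar M^{-1}\|\lesssim n^{2\alpha-1}$. For the lower bounds, (1) and (4) show that the sum in (3) is $O(n^{1-2\alpha})$, while $|w|^2\gtrsim n$.

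The factor $S$ is free up to an orthogonal matrix. By (5), we can choose it so that
$$S^{-1}v_i=\nu e_1,\qquad S^{-1}v_j=\nu'(\beta e_1+e_2),\qquad\nu\asymp\nu'\asymp n^\alpha,\quad|\beta|\le\epsilon.$$
Set $t=q_i\nu\asymp t_i$ and $s=q_j\nu'\asymp t_j$. If $y_1,\dots,y_k$ are the columns of $Y$, then $G'=FS^\top$ with
$$F=[\,y_1+tu_i+\beta su_j,\ \ y_2+su_j,\ \ y_3,\ \dots,\ y_k\,].$$
Hence $Wv_i=\nu F(F^\top F)^{-1}e_1=\nu r/|r|^2$, where $r$ is the component of the first column of $F$ orthogonal to the other columns.

*Reduction to four vectors.* Let $P$ project away from $y_3,\dots,y_k$, and write $\hat x=Px/\sqrt{\operatorname{tr}(P\Xi_u)}$. By Lemma A.2 and (1), the Gram matrix of $\hat u_i,\hat u_j,\hat y_1,\hat y_2$ is $I_4+O(\epsilon)$ w.o.p. Subtracting $\beta$ times the second column from the first shows that
$$\hat r=f-\frac{\langle f,g\rangle}{|g|^2}g,\qquad f=\hat y_1-\beta\hat y_2+t\hat u_i,\qquad g=\hat y_2+s\hat u_j.$$
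Since $\epsilon$ is at most a small constant, $|f|\asymp1+t$ and $|g|\asymp1+s$. Also $|\langle f,\hat y_2\rangle|+|\langle f,\hat u_j\rangle|\lesssim\epsilon(1+t)$. It follows that $|\hat r-f|\lesssim\epsilon(1+t)$, and so
$$|\hat r|\asymp1+t,\qquad\langle\hat u_i,\hat r\rangle=t+O(\epsilon(1+t)),\qquad|\langle\hat u_j,\hat r\rangle|+|\langle\hat y_2,\hat r\rangle|\lesssim\epsilon(1+t).$$
Because $\hat r\perp g$, we have $s\langle\hat u_j,\hat r\rangle=-\langle\hat y_2,\hat r\rangle$. This improves the bound on $|\langle\hat u_j,\hat r\rangle|$ to $C\epsilon(1+t)/(1+s)$. Both claims now follow from $u_l^\top Wv_i=\nu\langle\hat u_l,\hat r\rangle/|\hat r|^2$. ∎

### A.4 Completing the proof

By Lemma A.2, $k$ is good w.h.p. Proposition A.3 then gives recovery whenever $\min\{t_i,1\}\ge C\epsilon$. For $i\le n_B$, (4) gives $t_i\asymp(n/i)^\alpha$. If $n=\lfloor n_B\rfloor$, every such item is recovered. Otherwise $n\asymp d$, and it suffices that $i\le c\,d^{1+1/(2\alpha)}\ell^{-1/\alpha}$.

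For the transposed update, only the centering is different. Whiten the first $k$ output coordinates and put $u_l'=u_l-\bar u$ in those coordinates. Replacing $u_l$ by $u_l'$ in the logits does not change their differences. The transposed block is exactly $\sum_lq_lv_lu_l'^\top$. It already has the form of $G'$, with the roles of $u$ and $v$ exchanged and $M=\sum_{l\notin\mathcal I}q_l^2u_l'u_l'^\top$.

Since $|\bar u|\le2\sqrt{k/N}$ w.o.p. and $\sum_lq_l^2\le1$, the proof of (2) applies unchanged. Moreover $|M^{-1/2}\bar u|\lesssim n^\alpha/\sqrt N$, so (5) holds for $u_i',u_j'$. The rest of Proposition A.3 is identical, and its interaction bound is symmetric in $i$ and $j$. ∎

### A.5 Proof of Corollary 4.2

There are $O(\log d)$ scales, so w.h.p. every $k_n$ is good. By Proposition A.3, the term $n^{1/2-\alpha}\operatorname{pinv}_{k_n}(G_0)$ contributes at least
$$\frac{c\sqrt n\min\{t,1\}-C\ell}{1+t},\qquad t=n^\alpha p_i\asymp(n/i)^\alpha,$$
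to each margin $\gamma_{ii}-\gamma_{ij}$ with $j\ne i$. This is never less than $-C\ell$.

For $i\le n_0$, all contributions are nonnegative, and scale $n_0$ contributes at least $n_0^{-\alpha}$. Next let $n_0<i\le i^\star=d^{1+1/(2\alpha)}(\ell\log^2d)^{-1/\alpha}$. The largest scale $n\le i$ contributes $\Omega(\ell\log^2d)$, and the others subtract $O(\ell\log d)$.

After multiplication by $n_0^\alpha\log^2d$, every item $i\le i^\star$ has margin at least $\log^2d$, and hence loss $d^{-\omega(1)}$. Every other item has margin at least $-\operatorname{polylog}(d)$, and hence polylogarithmic loss. Summing gives $L(W)=\widetilde O((i^\star)^{1-\alpha})$. ∎

## B Proofs for Spectral Optimizers

Write $\Xi=\Xi_v$. We work in its eigenbasis.

### B.1 Proof of Theorem 4.3

Let $G=\sum_lp_lu_lv_l^\top$ and $\epsilon=\|\Xi\|_F\log d$, so that $d^{-1/2}\log d\le\epsilon=o(1)$. By (1), all embeddings have norm at most $2$ w.o.p. For $\mu>0$ define
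$$\mathcal R_\mu(G)=\begin{pmatrix}\mu I&-G\\G^\top&\mu I\end{pmatrix}^{-1}.$$
Its norm is at most $1/\mu$. Its diagonal blocks are $\mu(GG^\top+\mu^2I)^{-1}$ and $\mu(G^\top G+\mu^2I)^{-1}$, and its upper right block is $T_\mu(G)=G(G^\top G+\mu^2I)^{-1}$. As in [2], we use
$$h_\lambda(G)=\frac2\pi\int_0^\infty T_{\sqrt{\lambda^2+s^2}}(G)\,ds.\tag{6}$$
Since $\|G_0-G\|\lesssim N^{-1/2}$, the resolvent identity gives $\|h_\lambda(G_0)-h_\lambda(G)\|\lesssim N^{-1/2}/\lambda\le1/d$. The range $s>d$ in (6) also contributes $O(1/d)$.

The items $l>d/4$ contribute a matrix with expected squared Frobenius norm $O(d^{1-2\alpha})$, and the other items contribute rank at most $d/4$. By Markov's inequality, w.h.p. at least $d/2$ singular values of $G$ are at most $\lambda$.

Fix $i\ne j$ and let $H$ be $G$ with these two items removed. Let $X\in\mathbb R^{2d\times4}$ have columns $(u_i,0),(0,v_i),(u_j,0),(0,v_j)$. By (1), w.o.p.,
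$$\Gamma:=\mu X^\top\mathcal R_\mu(H)X=D+O(\epsilon),\qquad D=\operatorname{diag}(a,b,a,b),$$
where
$$a=\frac{\mu^2}d\operatorname{tr}(HH^\top+\mu^2I)^{-1},\qquad b=\mu^2\operatorname{tr}\big[\Xi(H^\top H+\mu^2I)^{-1}\big].$$
This holds for all pairs and all $\mu\in[\lambda,2d]$ simultaneously, because $\mu\mathcal R_\mu$ is $(2/\lambda)$-Lipschitz in $\mu$ and a polynomial grid suffices. At least $d/2-2$ singular values of $H$ are at most $\mu$. Since $\xi_d\gtrsim1/d$ for $\kappa<1$, we obtain $a,b\in[c,1]$.

Let $J$ be the antisymmetric $4\times4$ matrix with $J_{21}=p_i$, $J_{43}=p_j$ and no other entries below the diagonal. Then $\mathcal R_\mu(G)^{-1}=\mathcal R_\mu(H)^{-1}+XJX^\top$. The Woodbury identity gives
$$\mu X^\top\mathcal R_\mu(G)X=(\Gamma^{-1}+J/\mu)^{-1}=(D^{-1}+J/\mu)^{-1}+O(\epsilon).$$
The last step holds for any size of $J/\mu$, because $D^{-1}+J/\mu$ has symmetric part at least $I$ and therefore has inverse of norm at most one. Reading the entries $(1,2)$ and $(3,2)$,
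$$u_i^\top T_\mu(G)v_i=\frac{ab\,p_i}{\mu^2+ab\,p_i^2}+O(\epsilon/\mu),\qquad u_j^\top T_\mu(G)v_i=O(\epsilon/\mu).$$
Integrating in (6) yields $\gamma_{ii}-\gamma_{ij}\ge c\min\{p_i/\lambda,1\}-C\epsilon\log d$. This is positive in the stated range. ∎

### B.2 Proof of Theorem 4.4

The case $W=0$ is trivial, so normalize $\|W\|=1$. Put $\tilde u_j=u_j-\bar u$ and use the centered logits $\gamma_{ij}=\tilde u_j^\top Wv_i$, which give the same rankings. Let $\mathcal J=\{n+1,\dots,2n\}$. W.h.p., $|\tilde u_j|\in[1/2,2]$ for all $j$, and for all matrices $X$,
$$\Sigma:=\sum_jp_j^2\tilde u_j\tilde u_j^\top\succeq cd^{-2\alpha}I,\qquad\frac1n\sum_{i\in\mathcal J}|X\tilde u_i|^2\lesssim\Big(\frac1n+\frac1d\Big)\|X\|_F^2.\tag{7}$$
We condition on such unembeddings.

**Most signals are small.** We show that $n^{-1}\sum_{i\in\mathcal J}|\gamma_{ii}|=O_P(\Delta)$ for a deterministic $\Delta=o(\xi_1)$.

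In case 1, $\xi_1\asymp d^{\kappa-1}$. Gaussian conditioning gives $v_i=v_i'+v_i''$, where $v_i'\sim\mathcal N(0,\theta_i\Xi)$ is a function of $G_0$, and $v_i''\sim\mathcal N(0,(1-\theta_i)\Xi)$ is independent of $G_0$. Here $\theta_i=p_i^2\tilde u_i^\top\Sigma^{-1}\tilde u_i\lesssim(d/n)^{2\alpha}$. Therefore
$$\mathbb E|\gamma_{ii}|\le2\sqrt{\theta_i}+\mathbb E|\Xi^{1/2}W^\top\tilde u_i|.$$
Since $\|\Xi^{1/2}W^\top\|_F\le1$, (7) gives the claim with $\Delta=(d/n)^\alpha+d^{-1/2}$.

In case 2, $\xi_1\asymp1$. Let $\Pi$ project onto the first $m=\lceil\min\{n,d\}^{1/2}\rceil$ coordinates. Then
$$|\gamma_{ii}|\le|\Pi W^\top\tilde u_i|\,|v_i|+2|(I-\Pi)v_i|.$$
Cauchy–Schwarz and (7) give the claim with $\Delta=\sqrt{m/n+m/d}+m^{(1-\kappa)/2}$.

**The top right singular vector has large variance.** Let $(s,a,b)$ be the top singular triple of $G_0$, and note that $s\le2\sum_jp_j|v_j|=O_P(1)$. Let $g$ be the first column of $G_0$. Let $G_-$ be $G_0$ with that column set to zero, and let $s'$ and $a'$ be its top singular value and left singular vector.

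The vector $G_-^\top\tilde u_1$ is centered Gaussian with $\mathbb E|G_-^\top\tilde u_1|^2\gtrsim1$. Every centered Gaussian vector $z$ satisfies $\mathbb Ee^{-t|z|^2}\le(1+2t\,\mathbb E|z|^2)^{-1/2}$. Hence $1/s\le1/s'=O_P(1)$.

Put $\sigma^2=a'^\top\Sigma a'$. For every fixed $j_0$,
$$s'\le\sum_jp_j|\langle\tilde u_j,a'\rangle||v_j|\le\sigma\Big(\sum_{j\le j_0}|v_j|^2\Big)^{1/2}+2\sum_{j>j_0}p_j|v_j|.$$
The last term has expectation $O(j_0^{1-\alpha})$, so taking $j_0$ large shows that $1/\sigma=O_P(1)$. Given $G_-$, we have $\langle g,a'\rangle\sim\mathcal N(0,\xi_1\sigma^2)$.

Among unit vectors, $a$ maximizes $|G_-^\top x|^2+\langle g,x\rangle^2$ and $a'$ maximizes the first term alone. Thus $|\langle g,a\rangle|\ge|\langle g,a'\rangle|$, and
$$|\Xi^{1/2}b|\ge\sqrt{\xi_1}\,|\langle e_1,b\rangle|=\sqrt{\xi_1}\,|\langle g,a\rangle|/s\ge\xi_1/O_P(1).$$

**One competitor defeats many items.** We have $a=G_0b/s=\sum_j\omega_j\tilde u_j$ with $\sum_j|\omega_j|\le s^{-1}\sum_jp_j|v_j|=O_P(1)$. Also $W^\top a=h_1b$ with $|h_1|\ge c_0$. Hence there is an index $j^\star$ for which $\phi=W^\top\tilde u_{j^\star}$ satisfies
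$$|\phi|\le2,\qquad|\Xi^{1/2}\phi|\ge\xi_1/O_P(1).$$

Choose a deterministic $\delta$ with $\Delta+n^{-1/2}\ll\delta\ll\xi_1$. Let $\chi$ be the ramp that equals $0$ below $\delta$ and $1$ above $2\delta$. Symmetrization and the contraction inequality give, for $v\sim\mathcal N(0,\Xi)$,
$$\mathbb E\sup_{|x|\le2}\Big|\frac1n\sum_{i\in\mathcal J}\chi(\langle x,v_i\rangle)-\mathbb E_v\chi(\langle x,v\rangle)\Big|\lesssim\frac1{\delta\sqrt n}=o(1).$$
At $x=\phi$, the population value is $1/2-o_P(1)$. So at least a $1/2-o_P(1)$ fraction of $i\in\mathcal J$ have $\gamma_{ij^\star}\ge\delta$. By the signal bound, only an $o_P(1)$ fraction have $\gamma_{ii}\ge\delta$. ∎

## C Proof of Theorem 5.1

In this appendix $u_l,v_l\sim\mathcal N(0,I_d)$ are the *whitened* embeddings and $G_0$ is their gradient. The actual embeddings are $A_uu_l$ and $A_vv_l$, so the update observes $A_uG_0A_v^\top$.

Fix $i$. Write $X_k$ for the leading $k\times k$ block of a matrix $X$, and regard $\mathbb R^k$ as a subspace of $\mathbb R^d$ by padding with zeros. Define
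$$y_k=(G_0)_k^{-\top}v_{i,1:k},\qquad k=1,\dots,d.$$
We use the following fact. If $Z$ is a $k\times k$ standard Gaussian matrix and $\phi\ne0$ is fixed, then
$$Z^{-\top}\phi\text{ is rotation invariant},\qquad|Z^{-\top}\phi|\overset d=|\phi|/|g|,\quad g\sim\mathcal N(0,1).\tag{8}$$
Indeed, for $\phi=e_1$ the reciprocal of the norm is the distance from the first column of $Z$ to the span of the others.

### C.1 An almost invariant prior

Let $Y$ be lower triangular, with i.i.d. standard normal entries on and below the diagonal. Independently draw independent variables
$$\omega_k\sim\mathcal N\big(k\sqrt d\log^3d,\ d\log^4d\big),$$
and set $D=\operatorname{diag}(e^{-\omega_k})$ and $A=YD$. Let $A_u,A_v$ be independent copies of $A$, and put $\Xi_u=A_uA_u^\top$ and $\Xi_v=A_vA_v^\top$.

For a large constant $C$, call a lower triangular matrix *tame* if its entries have magnitude at most $d^C$ and its diagonal entries have magnitude at least $d^{-C}$. The matrix $Y$ is tame w.h.p., and then Cramer's rule gives $\log\operatorname{cond}Y\lesssim d\log d$. Hence $\log\operatorname{cond}(AA^\top)\lesssim d^{3/2}\log^3d$ w.h.p. Conditioning on the bound in the theorem changes probabilities by $o(1)$, so we work with the unconditioned prior.

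**Lemma C.1.** *The total variation distance between the laws of $AT$ and $A$ is $o(1)$, uniformly over tame $T$.*

*Proof.* Write $T=T'\Delta$, with $T'$ unit lower triangular and $\Delta$ diagonal. Then $AT=Y(I+E)D\Delta$, where $E$ is strictly lower triangular with entries $E_{kl}=T'_{kl}e^{-(\omega_k-\omega_l)}$. W.h.p. all gaps $\omega_{k+1}-\omega_k$ exceed $\sqrt d$, and then $\|E\|\le e^{-\sqrt d/2}$.

Fix such an $\omega$. The map $Y\mapsto Y(I+E)$ preserves volume on the lower triangular matrices. The relative entropy of the law of $Y(I+E)$ with respect to that of $Y$ is therefore
$$\tfrac12\mathbb E\big(\|Y(I+E)\|_F^2-\|Y\|_F^2\big)=O(d^2\|E\|).$$
By Pinsker's inequality, we may replace $AT$ by $YD\Delta$.

The signs of $\Delta$ can be absorbed into the columns of $Y$. Its magnitudes shift $\omega$ by a vector of norm $O(\sqrt d\log d)$. Each $\omega_k$ has standard deviation $\sqrt d\log^2d$, so this shift costs $O(1/\log d)$ in total variation. ∎

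**Lemma C.2.** *W.h.p. there are tame matrices $T_u,T_v$, determined by the whitened embeddings, such that $G_0=T_uT_v^\top$ and $v_i=T_v\mathbf 1$.*

*Proof.* Use Section A.1 with $\mathcal I=\emptyset$, $k=d$, and $S$ the lower triangular Cholesky factor of $M$. Then $G_0=ZS^\top$ with $Z$ standard Gaussian, and $\|S^{\pm1}\|\le d^{O(1)}$ w.h.p. Consequently $(G_0)_k=Z_kS_k^\top$ and $y_k=Z_k^{-\top}\phi_{1:k}$, where $\phi=S^{-1}v_i$. W.h.p., $d^{-O(1)}\le|\phi_1|\le|\phi|\le d^{O(1)}$.

Let $w_k$ be the $k$th coordinate of $y_k$. By (8) and a union bound, w.h.p. all of $\|(G_0)_k^{\pm1}\|$ and $|w_k|^{\pm1}$ are at most $d^{O(1)}$.

Gaussian elimination gives $G_0=L_0R_0^\top$, with both factors lower triangular and $L_0$ having unit diagonal. Their entries are entries of Schur complements of leading blocks, or such entries divided by a pivot. The $k$th pivot is the reciprocal of the last entry of $(G_0)_k^{-1}$. Hence both factors have polynomially bounded entries and inverse diagonals.

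Finally, $y_k=(L_0)_k^{-\top}(R_0^{-1}v_i)_{1:k}$ shows that $R_0^{-1}v_i=w$. Take $T_u=L_0\operatorname{diag}(w)^{-1}$ and $T_v=R_0\operatorname{diag}(w)$. ∎

### C.2 Reduction to fixed coefficients

The main estimate, proved in Section C.3, is the following.

**Proposition C.3.** *For any deterministic sequence of nonzero vectors $c\in\mathbb R^d$, the vector $x=\sum_kc_ky_k$ satisfies $\langle u_i,x\rangle/|x|=O_P(1)$.*

*Proof of Theorem 5.1.* Compute the vectors $y_k$ from the actual pair $(A_uG_0A_v^\top,A_vv_i)$ in place of $(G_0,v_i)$. By triangularity, the results are $A_u^{-\top}y_k$. They form a basis almost surely, since every $w_k$ is nonzero. We can therefore write
$$h(A_uG_0A_v^\top)\,A_vv_i=A_u^{-\top}x,\qquad x=\sum_kc_ky_k,$$
where $c$ is a function of the actual pair and the random seed of $h$. The logits of item $i$ are $\gamma_{ij}=\langle u_j,x\rangle$.

By Lemma C.2, the actual pair equals $\big((A_uT_u)(A_vT_v)^\top,\ A_vT_v\mathbf 1\big)$. By Lemma C.1, replacing $(A_uT_u,A_vT_v)$ by $(A_u,A_v)$ changes its joint law with the whitened embeddings by $o(1)$ in total variation. We may thus assume that $c$ is independent of the whitened embeddings.

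If $c=0$, all logits tie and $\operatorname{rk}_i=N$. Otherwise put $t=(\log\log d)^{1/3}$. Proposition C.3 allows any sequence $c$, so it gives $\langle u_i,x\rangle\le t|x|$ w.h.p., uniformly in $c$.

Halfspaces have VC dimension $d+1$. Hence the empirical measure of $(u_j)_{j\le N}$ is within $O_P(\sqrt{d/N})$ of the Gaussian measure on all halfspaces simultaneously [14]. Since $\Pr(g\ge t)\gg1/\log d$, w.h.p. more than $N/\log d$ indices satisfy $\langle u_j,x\rangle\ge t|x|$. This proves the rank bound.

The loss of item $i$ is at least $\log\operatorname{rk}_i$, and $L(0)=\log N$. Apply the rank bound to the first $i_0$ items and then let $i_0\to\infty$. Since $\sum_{i>i_0}p_i\lesssim i_0^{1-\alpha}$, both consequences follow. ∎

### C.3 Proof of Proposition C.3

Apply Lemma A.1 with $\mathcal I=\{i\}$ and $k=d$. It lets us replace $G_0$ by $p_iuv_i^\top+ZS^\top$, where $u=u_i$, $S$ is the Cholesky factor of $M$, and $u,Z,V$ are independent. Let $\mathcal F=\sigma(V,Z)$ and $\phi=S^{-1}v_i$. Define unit vectors $n_k$ and scalars $\tau_k>0$ by
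$$Z_k^{-\top}\phi_{1:k}=\frac{n_k}{p_i\tau_k}.$$
The Sherman–Morrison formula gives $p_iy_k=n_k/(\tau_k+\langle n_k,u\rangle)$. After rescaling $x$,
$$x=\sum_k\frac{c_kn_k}{\zeta_k},\qquad\zeta_k=\tau_k+\langle n_k,u\rangle,\qquad\sum_k|c_k|=1.$$
We prove that $\langle u,x\rangle$ and $1/|x|$ are both $O_P(1)$. We use repeatedly that, for standard normal $g$, any $z\in\mathbb C$, $\sigma>0$ and $0<\theta<1$,
$$\mathbb E|z+\sigma g|^{-\theta}\le C_\theta\sigma^{-\theta}.\tag{9}$$

**Step 1: the signal is bounded.** By (8), $\mathbb E[\tau_k^2\mid V]=p_i^{-2}|\phi_{1:k}|^{-2}$. On the event (2),
$$|\phi_{1:k}|^2=v_{i,1:k}^\top M_k^{-1}v_{i,1:k}\ge\tfrac12v_{i,1:k}^\top\bar M_k^{-1}v_{i,1:k}.$$
Apply (3) to the first $k$ coordinates. Its right side has expectation $O(k^{-2\alpha})$ for $k\ge6$, and is $O_P(1)$ for $k\le5$. Since $i$ is fixed,
$$\sum_k\tau_k^2=O_P(1).\tag{10}$$
Now $\langle u,x\rangle=\sum_kc_k-\sum_kc_k\tau_k/\zeta_k$. By (9) and Hölder's inequality,
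$$\mathbb E\Big[\Big|\sum_k\frac{c_k\tau_k}{\zeta_k}\Big|^{2/3}\,\Big|\,\mathcal F\Big]\lesssim\sum_k|c_k\tau_k|^{2/3}\le\Big(\sum_k\tau_k^2\Big)^{1/3}.$$
Thus $\langle u,x\rangle=O_P(1)$.

**Step 2: the directions decorrelate.** For $k\ne l$, put $\rho_{kl}=\langle n_k,n_l\rangle$ and $T_{kl}=|\rho_{kl}|/\sqrt{1-\rho_{kl}^2}$. We claim that $T_{kl}$ has the law of $|g|/\chi_{|k-l|}$, with independent numerator and denominator.

Condition on $V$. Almost surely $\phi_1\ne0$. Choose orthonormal $f_2,\dots,f_d$ such that $f_2,\dots,f_k$ span $\phi^\perp\cap\mathbb R^k$ for each $k$. The vectors $z_r=Zf_r$ are i.i.d. standard Gaussian, and $\pm n_k$ is the unit vector of $\mathbb R^k$ orthogonal to $z_2,\dots,z_k$.

Let $l>k$ and condition on $z_2,\dots,z_k$. The space $\mathbb R^l\cap\{z_2,\dots,z_k\}^\perp$ has dimension $l-k+1$ and contains $n_k$. Within this space, $n_l$ is normal to $l-k$ independent isotropic vectors, so it spans a uniformly random line. This proves the claim. In particular,
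$$\mathbb ET_{kl}^{3/4}\lesssim|k-l|^{-3/8}\ \ (k\ne l),\qquad\mathbb ET_{kl}\lesssim|k-l|^{-1/2}\ \ (|k-l|\ge2).\tag{11}$$

**Step 3: some summand is large.** Fix $A>R\ge1$ and define $\mathcal E_k=\{|\zeta_k|\le A^2|c_k|\}$. We show that
$$\Pr\big(\max_k\tau_k\le R\text{ and no }\mathcal E_k\text{ occurs}\big)\le\Pr(|g|>A-R)+C_RA^{-1/2}.\tag{12}$$
If some $|c_k|\ge1/A$, that index alone gives the first term.

Otherwise put $b_k=A|c_k|\le1$, so that $\sum_kb_k=A$, and let $X=\#\{k:|\zeta_k|\le b_k\}$. If $X\ge1$, some $\mathcal E_k$ occurs. When $\max_k\tau_k\le R$, we have $\mathbb E[X\mid\mathcal F]\ge c_RA$.

The standard bivariate normal density with correlation $\rho$ exceeds the product of its marginals by at most $C|\rho|/\sqrt{1-\rho^2}$. For $|\rho|\le1/2$ this follows by differentiating in $\rho$, and otherwise from the maximum of the density. The conditional covariance of the $k$th and $l$th indicators is therefore at most $Cb_kb_lT_{kl}$. For $|k-l|\le1$ we use the bound $b_k$ instead. By (11),
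$$\mathbb E\operatorname{Var}(X\mid\mathcal F)\le3A+C\sum_{|k-l|\ge2}\frac{b_kb_l}{\sqrt{|k-l|}}\lesssim A^{3/2},$$
where the last step splits the sum at $|k-l|=A$. Chebyshev's inequality proves (12).

**Step 4: a large summand is rarely cancelled.** We show that for $0<\eta<1/2$ and $0<\varepsilon<1$,
$$\Pr(\mathcal E_k,\ |x|\le\varepsilon)\lesssim|c_k|\Big(A^2\eta^{3/4}+\frac{A^4\eta^{-7/4}}{\log(1/\varepsilon)}\Big).\tag{13}$$
We may assume $c_k\ne0$. Write $u=\langle n_k,u\rangle n_k+u^\perp$ and $s=\zeta_k/c_k$. Given $(\mathcal F,u^\perp)$, the variable $s$ has density at most $|c_k|$, and $\mathcal E_k=\{|s|\le A^2\}$. Moreover,
$$\langle n_k,x\rangle=F(s):=\frac1s+f(s),\qquad f(s)=\sum_{l\ne k}\frac{c_l\rho_{kl}}{\tau_l+\rho_{kl}(c_ks-\tau_k)+\langle n_l,u^\perp\rangle}.$$
The function $F$ is rational, has only real poles, and is determined by $(\mathcal F,u^\perp)$.

Given $\mathcal F$, the variable $\langle n_l,u^\perp\rangle$ is normal with variance $1-\rho_{kl}^2$. For every fixed $z\in\mathbb C$, the bounds (9) and (11) and Hölder's inequality give
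$$\mathbb E|f(z)|^{3/4}\lesssim\sum_{l\ne k}|c_l|^{3/4}|k-l|^{-3/8}\le\Big(\sum_{l\ne k}|k-l|^{-3/2}\Big)^{1/4}\lesssim1.\tag{14}$$
With $\mathrm i=\sqrt{-1}$, the event $\mathcal G=\{|f(\mathrm i\eta)|\le1/(2\eta)\}$ therefore fails with probability $O(\eta^{3/4})$. On $\mathcal G$ we have $|F(\mathrm i\eta)|\ge1$.

Let $\pi_\eta$ be the Cauchy law with density $\eta/(\pi(s^2+\eta^2))$. Since $F$ is rational with no poles in the upper half-plane, the Poisson–Jensen inequality gives
$$\log|F(\mathrm i\eta)|\le\int\log|F|\,d\pi_\eta.$$
On $\mathcal G$ the left side is nonnegative. Hence
$$\pi_\eta\{|F|\le\varepsilon\}\,\log(1/\varepsilon)\le\int\log^+|F|\,d\pi_\eta\le\frac43\int\big(|s|^{-3/4}+|f(s)|^{3/4}\big)\,d\pi_\eta(s).$$
By (14), the right side has expectation $O(\eta^{-3/4})$. On $[-A^2,A^2]$, the density of $\pi_\eta$ is at least $\eta/(2\pi A^4)$. Treating $\mathcal G$ and its complement separately,
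$$\mathbb E\operatorname{Leb}\{s:|s|\le A^2,\ |F(s)|\le\varepsilon\}\lesssim\frac{A^4\eta^{-7/4}}{\log(1/\varepsilon)}+A^2\eta^{3/4}.$$
Since $|x|\ge|F(s)|$, multiplying by the density bound $|c_k|$ proves (13).

**Conclusion.** Sum (13) over $k$ and combine it with (12):
$$\Pr(|x|\le\varepsilon)\le\Pr\big(\max_k\tau_k>R\big)+\Pr(|g|>A-R)+\frac{C_R}{\sqrt A}+CA^2\eta^{3/4}+\frac{CA^4\eta^{-7/4}}{\log(1/\varepsilon)}.$$
Choose $R$ large using (10), then $A$ large, then $\eta$ small, and finally $\varepsilon$ small. The right side becomes arbitrarily small for all large $d$, uniformly in $c$. Thus $1/|x|=O_P(1)$, which together with Step 1 proves the proposition. ∎
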